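\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cube}{\{\pm1\}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}

\title{Sharp Concentration and Depth Separation for\\ Spectrally Normalized ReLU Networks on the Hypercube}
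\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On Gaussian inputs, a constant-depth network with bounded spectral norms has bounded variance and is close to a low-degree polynomial. Ren, Wang and Lee proved that the same is true on $\cube^d$ for smooth activations, and based a depth separation on it. We show that both properties fail for ReLU by polynomial factors.

Specifically, two hidden ReLU layers with spectral norms at most one can amplify a unit linear function by a factor of about $d^{1/8}$, and so reach variance $\Omega(d^{1/4})$. The exponent is optimal: every such network of depth $o(\log d)$ and arbitrary width is subgaussian with variance proxy $d^{1/4+o(1)}$. Amplification makes these networks exponentially harder to learn on the hypercube than in Gaussian space. Our bounds also give the exact form of the depth separation for ReLU. If the product of the spectral norms is $d^\gamma$ with $-1/8\le\gamma\le1/4$, the best squared error of a shallow network on a deep quadratic function is $(2-8\gamma)/3+o(1)$.
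\end{abstract}

\section{Introduction}

Constant-depth networks with polynomially large weights contain constant-depth threshold circuits, for which no superpolynomial lower bounds are known on efficiently computable functions. A natural way around this obstacle is to bound the spectral norms of the weight matrices, as is common in generalization theory \cite{BFT17}. Call a network \emph{normalized} if all these norms are at most one. What can a normalized network of arbitrary width compute?

A normalized ReLU network is $1$-Lipschitz. For Gaussian inputs this already says a great deal: its variance is at most $1$, and its Hermite mass above degree $k$ is at most $1/k$. On the hypercube it says much less. Every $\pm1$-valued function is $1$-Lipschitz there, and the $1$-Lipschitz function $\max(\sum_i x_i,0)^{1/2}$ has variance of order $\sqrt d$.

Still, the Gaussian picture is known to survive in two cases. A ReLU network with one hidden layer is a difference of convex Lipschitz functions, so it has dimension-free concentration by Talagrand's inequality \cite{Tal88}. For any constant number of layers with \emph{smooth} activations, Ren, Wang and Lee proved dimension-free concentration and, at polynomial width, approximation by polynomials of degree $\poly\log d$ \cite[Lemmas B.4 and 2.2]{RWL26}. They deduced that such networks cannot approximate the deep quadratic function
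\[
 f_*=L_*^{-1/2}\sum_{l=1}^{L_*}\psi_l,\qquad
 \psi_l(x)=\sqrt{2^l/d}\,\big(x_1\cdots x_{2^l}+\dots+x_{d-2^l+1}\cdots x_d\big),\qquad d=2^{L_*},
\]
which a network of logarithmic depth learns in polynomial time. They asked for extensions to more standard architectures and weaker assumptions. In particular, their argument does not cover ReLU.

It is tempting to regard smoothness as a technical convenience here. We show that normalized ReLU networks obey different laws, with new exponents. Throughout, depth means the number of hidden layers.

\begin{theorem}[Informal version of Theorems~\ref{thm:conc}, \ref{thm:ub}, \ref{thm:sep} and Corollary~\ref{cor:all}]
Let the input be uniform on $\cube^d$.
\begin{itemize}
\item \textnormal{\textbf{(Amplification)}} Some normalized ReLU network of depth $2$ and polynomial width has variance $\Omega(d^{1/4})$. At depth $6$ and unrestricted width, normalized networks approximate every Boolean function of $d^{1/40}$ block majorities.
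\item \textnormal{\textbf{(Concentration)}} Every normalized ReLU network of depth $o(\log d)$ is subgaussian with variance proxy $d^{1/4+o(1)}$, whatever its width.
\item \textnormal{\textbf{(Depth separation)}} At every depth between $4$ and $o(\log d)$, the best squared error of a normalized ReLU network on $f_*$ is $2/3+o(1)$. These networks capture the levels of degree below $d^{1/3-\eps}$ and miss those above $d^{1/3+\eps}$.
\end{itemize}
\end{theorem}

\subsection{Our contributions}

\paragraph{Amplification and upper bound.}
Let $Z=d^{-1/2}\sum_i x_i$. As a function on $\R^d$, it has Lipschitz constant $1$. We construct a depth-$2$ network that agrees with $Z$ up to $o(1)$ on most of the hypercube, although the product of its spectral norms is only $d^{-1/8+o(1)}$. The network reads $Z$ off the common fractional part of many nearly orthogonal linear forms. Placed in front of another network, it pays for polynomially large weights in the later layers.

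\paragraph{Gradient estimates and lower bound.}
The analysis in \cite{RWL26} bounds the operator norm of the discrete Jacobian of each layer. Amplification shows that no dimension-free bound of this kind holds for ReLU. We insert a small amount of noise after every layer and bound the $\ell_\infty\to\ell_2$ norm instead. Convexity makes all errors in the discrete chain rule nonnegative, so their sum is controlled by a Laplacian. We bound that Laplacian by a dimension-free Sobolev inequality for ReLU.

\subsection{Related work}

\paragraph{Depth separation and norm constraints.}
Most separations are lower bounds on width \cite{ES16,Tel16,Saf26}, including the result of \cite{KM26} on exact computation with Boolean inputs. The width-free separation in \cite{POWSS24} compares one and two hidden layers under weight decay. Other expressivity limits of norm-constrained ReLU networks appear in \cite{ALG19}. The closest work is \cite{RWL26}, from which we take the problem, the target $f_*$ and the idea of following the discrete Jacobian through the layers. A gap between smooth activations and ReLU under spectral constraints was found in \cite{VSS22} for the distribution-free sample complexity of one hidden layer. The gap we find occurs under a fixed product distribution and begins at the second layer.

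\paragraph{Analytic tools.}
On Euclidean space, $g\mapsto|g|$ is bounded on the Sobolev space $H^s$ for $0\le s<3/2$, by theorems of Bourdaud and Meyer \cite{BM91} and Oswald \cite{Osw92}; see also \cite{MN17}. Lemma~\ref{lem:sobolev} is a hypercube analogue, which we prove from scratch. Our construction uses Maurey's sparsification by sampling \cite{Pis81} and the Gaussian embedding of $\ell_2$ into $\ell_1$ \cite{FLM77}.

\subsection{Notation and conventions}

We write $\sigma(z)=\max(z,0)$ and apply it entrywise. A \emph{network of depth $L$} is a map $f$ of the form
\[
 x^{(0)}=x,\qquad x^{(l)}=\sigma\big(W^{(l)}x^{(l-1)}+b^{(l)}\big)\quad(l\in[L]),\qquad f(x)=W^{(L+1)}x^{(L)}+b^{(L+1)}.
\]
Widths and biases are arbitrary, and the output is scalar unless we say otherwise. The \emph{norm} of the network is $\Lambda(f):=\prod_{l=1}^{L+1}\norm{W^{(l)}}_{\mathrm{OP}}$. It bounds the Lipschitz constant. Since $\sigma$ is homogeneous, the norm can be distributed freely among the layers. Thus ``normalized'' is the same as $\Lambda(f)\le1$.

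Inputs are uniform on $\cube^d$, and Fourier notation follows \cite{OD14}. Let $x^{\oplus j}$ be $x$ with its $j$th bit flipped. For a scalar or vector-valued $g$, put
\[
 \partial_jg(x)=\tfrac12x_j\big(g(x)-g(x^{\oplus j})\big),\qquad \cN g=\sum_jx_j\partial_jg,\qquad \norm{g}_{H^s}^2=\sum_S|S|^s\norm{\hat g(S)}^2 .
\]
Then $\cN\chi_S=|S|\chi_S$. The noise operator is $P_t=e^{-t\cN}$. Equivalently, $P_tg(x)=\E\,g(x\xi)$, where the product is entrywise and $\xi$ has independent $\pm1$ entries of mean $e^{-t}$. It satisfies $\partial_jP_t=e^{-t}P_t\partial_j$. The letters $c,C$ denote positive constants that depend only on their subscripts and may change between statements.

\subsection{Outline}

Section~\ref{sec:lb} bounds from below the norm that a shallow network needs, and Section~\ref{sec:ub} gives the matching constructions. Section~\ref{sec:sep} applies both to deep quadratic functions. Section~\ref{sec:concl} states what remains open. The proofs for Sections~\ref{sec:lb} and~\ref{sec:ub} are given in full in Appendices~\ref{app:lb} and~\ref{app:ub}.

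\section{Lower bound against shallow ReLU networks}\label{sec:lb}

\subsection{Setup and main result}

\begin{theorem}[Concentration]\label{thm:conc}
For every $\eps>0$, every network $f$ of depth $L\ge1$ and every $r>0$,
\[
 \Prob\big[\,|f-\E f|> r\,\Lambda(f)\big]\le2\exp\Big(-\frac{r^2}{C_\eps^L\,d^{1/4+\eps}}\Big).
\]
\end{theorem}

We derive this from a correlation bound against the following functions.

\begin{definition}[Block sum]
Partition $[d]$ into blocks of size $k$. A block sum of degree $k$ is a function $\psi=\sqrt{k/d}\,\sum_B\pm\chi_B$, where $B$ ranges over the blocks and the signs are arbitrary. It has $\norm{\psi}_{L^2}=1$.
\end{definition}

\begin{theorem}[Correlation with block sums]\label{thm:corr}
For every $\eps>0$, every network $f$ of depth $L\ge1$ and every block sum $\psi$ of degree $k$,
\[
 |\E f\psi|\le C_\eps^L\,\Lambda(f)\,d^{1/8+\eps}\,k^{-3/8}.
\]
\end{theorem}

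The next lemma takes over the role that polynomial approximation plays for smooth networks.

\begin{lemma}\label{lem:approx}
Let $1<s<3/2$ and $0<t\le1$. For every normalized network $f$ of depth $L\ge1$, there is a function $\tilde f:\cube^d\to\R$ with
\[
 \norm{f-\tilde f}_{L^2}\le C_s^L\sqrt d\;t^{s/2},\qquad \E\sum_{j}|\partial_j\tilde f|\le C_s^L\sqrt d\;t^{s/2-1}.
\]
\end{lemma}

\begin{remark}\label{rem:act}
These results hold for every Lipschitz activation $\phi$ with $V:=\norm{\phi'}_\infty+\mathrm{TV}(\phi')<\infty$, with constants that also depend on $V$. Examples are leaky ReLU, absolute value, $\tanh$, softplus and GELU. Indeed, a neuron sees finitely many values on the hypercube. On them, $\phi$ agrees with a piecewise linear interpolant $\alpha_0+\sum_{i\ge1}\alpha_i\sigma(\cdot-\beta_i)$ with $\sum_{i\ge1}|\alpha_i|\le V$. Split the neuron into ReLU units, scaling the incoming and outgoing weights of the $i$th one by $|\alpha_i|^{1/2}$. This keeps the depth and multiplies $\Lambda$ by at most $V^L$.
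\end{remark}

\subsection{Proof sketch}

The first step is that $\sigma$ is bounded on $H^s$ for $1<s<3/2$, uniformly in $d$. Up to second differences of $g$, applying noise $n$ times moves $g(x)$ by a sum of $n$ i.i.d.\ increments. The Jensen gap of $\sigma$ along such a walk grows at least like $\sqrt n$. Comparing the noise levels $t$ and $nt$ then gives an inequality in which $\norm{\sigma(g)}_{H^s}^2$ reappears on the right with a factor $O(n^{s-3/2})$, and we absorb that term. Hence every layer of a normalized network has $H^s$-norm at most $C_s^L\sqrt d$.

We obtain $\tilde f$ by applying $P_t$ after every activation. The chain rule for $\partial_j\sigma(h)$ has an error $e_j\ge0$. For any $\norm v_\infty\le1$, the total error in the direction $v$ is at most $\sum_je_j=\sigma'(h)\cN h-\cN\sigma(h)$. After $P_t$ is applied, the Sobolev bound controls this sum. This gives Lemma~\ref{lem:approx}, and the choice $t=(kd)^{-1/2}$ gives Theorem~\ref{thm:corr}.

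For $k=1$, Theorem~\ref{thm:corr} implies that a network on $n$ bits has some bit whose value changes the mean by at most about $n^{-3/8}$. We reveal such a bit and repeat. The resulting martingale has total variance about $\sum_{n\le d}n^{-3/4}\asymp d^{1/4}$.

\section{Upper bound for constant-depth ReLU networks}\label{sec:ub}

\subsection{Setup and main result}

Call a unit vector $u\in\R^d$ \emph{$\mu$-flat} if $\norm u_\infty\le\mu/\sqrt d$. A random unit vector is $O(\sqrt{\log d})$-flat with high probability.

\begin{lemma}[Amplifier]\label{lem:amp}
Let $u$ be $\mu$-flat and let $1\le R\le\sqrt d/(4\mu)$. There is a network $A_u$ of depth $2$ and width $\poly(d)$ with $\Lambda(A_u)\le CR^{1/4}\mu^{1/2}d^{-1/8}$ such that, for $x\in\cube^d$, we have $|A_u(x)|\le2\sqrt d$ and
\[
 |A_u(x)-\ip ux|\le R^2\mu/\sqrt d\qquad\text{whenever }|\ip ux|\le R.
\]
\end{lemma}

\begin{theorem}\label{thm:ub}
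Let $d\ge2$.
\begin{enumerate}[(a)]
\item Some normalized network of depth $2$ and width $\poly(d)$ has variance at least $c\,d^{1/4}$.
\item Let $g$ be a network of depth $L\ge0$ on $\R^n$, and let $U\in\R^{n\times d}$ have $\mu$-flat rows. Placing two layers of width $n\poly(d)$ in front of $g$ gives a network $f$ with
\[
 \Lambda(f)\le C\sqrt{n\mu}\,\Big(\frac{\log d}{d}\Big)^{1/8}\Lambda(g),\qquad
 \norm{f-g(U\,\cdot)}_{L^2}\le C\sqrt n\,\mu\,\frac{\log d}{\sqrt d}\,\Lambda(g).
\]
\item Let $\psi$ be a block sum of degree $k$, where $4\mid k$ and $k\le d/2$. Some network $f$ of depth $4$ and width $\poly(d)$ has
\[
 \Lambda(f)\le Ck^{3/8}\Big(\frac{\log d}d\Big)^{1/8},\qquad \norm{f-\psi}_{L^2}\le C\sqrt{k/d}\,\log d.
\]
\end{enumerate}
\end{theorem}

Parts (a) and (c) show that the exponents in Theorems~\ref{thm:conc} and~\ref{thm:corr} are optimal. Part (b) says that normalization costs a multi-index model only two layers, once $d$ exceeds a fixed polynomial in $n$, $\mu$ and $\Lambda(g)$.

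\begin{corollary}\label{cor:all}
Let $d$ be large and $n=\lfloor d^{1/40}\rfloor$. Let $z(x)\in\cube^n$ consist of the majorities of $n$ disjoint blocks of odd size at least $d/(2n)$. For every $h:\cube^n\to\{0,1\}$, there is a $[0,1]$-valued normalized network $f$ of depth $6$ with $\norm{f-h\circ z}_{L^2}=o(1)$, uniformly in $h$.

Consequently, at least $2^n/8-1$ examples with labels $y\sim\mathrm{Bernoulli}(f(x))$ are needed to learn $[0,1]$-valued normalized networks of depth $6$ to $L^2$-error $1/5$ with probability $1/2$.
\end{corollary}

On Gaussian inputs, the Hermite tail bound lets one learn the same class to this accuracy from $\poly(d)$ examples.

\subsection{Proof sketch}

Take $u=\mathbf 1/\sqrt d$ and $Z=\ip ux$. For a random sample $S$ of $k$ coordinates, with $k$ even, consider the linear form
\[
 \ell_S(x)=\sum_{j\in S}x_j-\frac{k}{\sqrt d}\,Z .
\]
Its weight vector has mean zero and covariance at most $(k/d)I$. So a single layer of norm $O(1)$ can hold all the forms $\sqrt{d/k}\,\ell_S$, weighted by the square roots of their probabilities.

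On the hypercube, $\sum_{j\in S}x_j$ is an even integer. All these nearly orthogonal forms therefore have the \emph{same} residue $-kZ/\sqrt d$ modulo $2$. A hat function made of three ReLUs reads the residue whenever $\sum_{j\in S}x_j=0$, which holds for a fraction of about $k^{-1/2}$ of the samples. A second layer computes the Euclidean norm of the hat outputs. The slope of this norm in $Z$ is about
\[
 \sqrt{d/k}\cdot k^{-1/4}\cdot k/\sqrt d=k^{1/4}.
\]
The residue does not wrap around as long as $k\lesssim\sqrt d$, so the gain reaches $d^{1/8}$.

\section{The sharp depth-separation theorem}\label{sec:sep}

Let $d=2^{L_*}$. Every deep quadratic function in the sense of \cite[Definition 4.1]{RWL26} has the form $f_*=L_*^{-1/2}\sum_{l=1}^{L_*}\psi_l$, where $\psi_l$ is a block sum of degree $2^l$. We use no other property.

\begin{theorem}[Sharp depth separation]\label{thm:sep}
Fix $\gamma\in[-1/8,1/4]$ and let $4\le L=o(\log d)$. For every deep quadratic function $f_*$,
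\[
 \inf\big\{\norm{f-f_*}_{L^2}^2\;:\;f\text{ has depth at most }L,\ \Lambda(f)\le d^\gamma\big\}=\frac{2-8\gamma}3+o(1).
\]
Networks of depth $4$ and polynomial width attain this value up to $o(1)$.
\end{theorem}

\begin{proof}
Put $\kappa=(1+8\gamma)/3$, so that the claimed value is $1-\kappa$. Fix $\delta>0$.

Let $f$ be admissible. If $2^l\ge d^{\kappa+\delta}$, Theorem~\ref{thm:corr} with $\eps=\delta/8$ gives $|\E f\psi_l|\le C_\eps^Ld^{-\delta/4}=o(L_*^{-1/2})$. The $\psi_l$ are orthonormal, so Bessel's inequality yields
\[
 \norm{f-f_*}_{L^2}^2\ge\sum_{l\,:\,2^l\ge d^{\kappa+\delta}}\big(L_*^{-1/2}-\E f\psi_l\big)^2\ge1-\kappa-\delta-o(1).
\]

Conversely, for each $l$ with $4\le2^l\le d^{\kappa-\delta}$, let $f_l$ be the network that Theorem~\ref{thm:ub}(c) provides for $\psi_l$. It has norm at most $Cd^{\gamma-3\delta/8}\log d$ and error at most $Cd^{-\delta/2}\log d$. By Fact~\ref{fact:calc}, the sum $f=L_*^{-1/2}\sum_lf_l$ has norm at most $d^\gamma$ for large $d$. Its squared error is at most $1-\kappa+\delta+o(1)$. Now let $\delta\to0$.
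\end{proof}

By \cite[Theorem 4.1(b)]{RWL26}, layerwise coordinate descent on a learner with $L_*+1$ layers finds every deep quadratic function to any inverse-polynomial accuracy in polynomial time. Their algorithmic separation thus holds against ReLU networks of depth $o(\log d)$, arbitrary width and norm $d^\gamma$ exactly when $\gamma<1/4$.

The activation matters even for constant norms. Keep only the levels of $f_*$ with degree at most $d^{0.3}$ and rescale to unit norm. The result is still a hierarchical staircase function of logarithmic depth. Smooth constant-depth networks of polynomial width and constant norms have squared error $1-o(1)$ on it, by \cite[Lemma 2.2]{RWL26}. The construction above gives a normalized ReLU network of depth $4$ with error $o(1)$.

\section{Conclusion}\label{sec:concl}

Two ReLU layers can exploit the integrality of Boolean inputs to gain a factor $d^{1/8}$ on a linear function, and $o(\log d)$ layers cannot improve this exponent. Our methods determine the concentration exponent of normalized ReLU networks and their best error on deep quadratic functions.

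Two questions remain. First, we determine the degree threshold $d^{1/3}$ only for block sums. For arbitrary targets, Lemma~\ref{lem:sobolev} rules out constant Fourier mass above degree $d^{2/3+\eps}$, and we do not know where the threshold lies between these exponents. Second, our constructions concern representation. We do not claim that gradient descent finds an amplifier.

\begin{thebibliography}{99}\small
\bibitem{ALG19} C.~Anil, J.~Lucas and R.~Grosse. Sorting out Lipschitz function approximation. ICML, 2019.
\bibitem{BFT17} P.~Bartlett, D.~Foster and M.~Telgarsky. Spectrally-normalized margin bounds for neural networks. NeurIPS, 2017.
\bibitem{BM91} G.~Bourdaud and Y.~Meyer. Fonctions qui op\`erent sur les espaces de Sobolev. \emph{J. Funct. Anal.} 97, 1991.
\bibitem{ES16} R.~Eldan and O.~Shamir. The power of depth for feedforward neural networks. COLT, 2016.
\bibitem{FLM77} T.~Figiel, J.~Lindenstrauss and V.~Milman. The dimension of almost spherical sections of convex bodies. \emph{Acta Math.} 139, 1977.
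\bibitem{KM26} N.~Krishnan and E.~Mossel. Depth lower bounds for ReLU networks with binary inputs. arXiv:2606.18540, 2026.
\bibitem{MN17} R.~Musina and A.~I.~Nazarov. A note on truncations in fractional Sobolev spaces. arXiv:1701.04425, 2017.
\bibitem{OD14} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{Osw92} P.~Oswald. On the boundedness of the mapping $f\to|f|$ in Besov spaces. \emph{Comment. Math. Univ. Carolin.} 33, 1992.
\bibitem{POWSS24} S.~Parkinson, G.~Ongie, R.~Willett, O.~Shamir and N.~Srebro. Depth separation in norm-bounded infinite-width neural networks. arXiv:2402.08808, 2024.
\bibitem{Pis81} G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey. \emph{S\'eminaire d'analyse fonctionnelle}, 1980--81.
\bibitem{RWL26} Y.~Ren, Z.~Wang and J.~D.~Lee. Algorithmic separation between constant-depth and logarithmic-depth neural networks. arXiv:2607.25200, 2026.
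\bibitem{Saf26} I.~Safran. Every layer counts: an exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877, 2026.
\bibitem{Tal88} M.~Talagrand. An isoperimetric theorem on the cube and the Kintchine--Kahane inequalities. \emph{Proc. Amer. Math. Soc.} 104, 1988.
\bibitem{Tel16} M.~Telgarsky. Benefits of depth in neural networks. COLT, 2016.
\bibitem{VSS22} G.~Vardi, O.~Shamir and N.~Srebro. The sample complexity of one-hidden-layer neural networks. NeurIPS, 2022.
\end{thebibliography}

\appendix

\section{Lower bound proofs}\label{app:lb}

\subsection{Regularity of the intermediate representations}

\begin{lemma}[Growth of the Jensen gap]\label{lem:walk}
Let $Y_1,Y_2,\dots$ be i.i.d.\ bounded random variables with mean zero. For $z\in\R$, put $G_n=\E\,\sigma(z+Y_1+\dots+Y_n)-\sigma(z)$. Then $G_n\ge\sqrt n\,G_1/20\ge0$.
\end{lemma}

\begin{proof}
Jensen's inequality gives $G_n\ge0$, so we may assume $G_1>0$ and $n\ge2$. Since $\sigma(z)-\sigma(-z)=z$, negating $z$ and all the $Y_a$ preserves $G_n$. Hence we may also assume $z=-b\le0$. Then $p:=\Prob[Y_1>b]$ lies in $(0,1)$.

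Let $I_a$ be the indicator of $\{Y_a>b\}$. Then $\E[Y_a\mid I_a]=\alpha(I_a-p)$ for some $\alpha>0$. Replace each $Y_a$ by this conditional expectation. This preserves $G_1$, because $\sigma(Y_1-b)$ is affine in $Y_1$ on each of the events $I_1=0$ and $I_1=1$. By Jensen's inequality it does not increase $G_n$. After scaling to $\alpha=1$, we have
\[
 G_1=p\theta\ \text{ with }\ \theta:=1-p-b\in(0,1-p],\qquad G_n=\E\,\sigma\big(\mathrm{Bin}(n,p)-np-b\big).
\]
Let $K\sim\mathrm{Bin}(n-1,p)$, with mean $m$ and variance $v=m(1-p)$, and put $T=\sigma(K-m+\theta)$. The identity $\Prob[\mathrm{Bin}(n,p)=i+1]=\frac{np}{i+1}\Prob[K=i]$ and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:cs}
 G_n=np\;\E\frac T{K+1}\ge np\,\frac{(\E T)^2}{\E[T(K+1)]}.
\end{equation}
Since $\E(K-m)^4\le v(1+3v)$, H\"older's inequality gives $\E|K-m|\ge v/\sqrt{1+3v}$. Together with Jensen's inequality, this shows
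\begin{equation}\label{eq:ET}
 \E T\ge\theta,\qquad \E T\ge\tfrac12\E|K-m|\ge\frac v{2\sqrt{1+3v}}\ge\frac{m\theta}{4\sqrt n}.
\end{equation}
It follows that $\E T^2\le v+\theta^2\le(2\sqrt{1+3v}+1)\,\E T\le3(m+1)\,\E T$. As $K\le T+m$, we get $\E[T(K+1)]\le4(m+1)\,\E T$. Also, \eqref{eq:ET} implies $(m+1)\theta\le5\sqrt n\,\E T$. Substituting both bounds in \eqref{eq:cs} gives $G_n\ge\sqrt n\,p\theta/20$.
\end{proof}

\begin{lemma}[Sobolev bound for ReLU]\label{lem:sobolev}
For $1<s<3/2$, every $d$ and every $g:\cube^d\to\R$, we have $\norm{\sigma(g)}_{H^s}\le C_s\norm g_{H^s}$.
\end{lemma}

\begin{proof}
Write $F=\sigma(g)$ and $Q_t=P_t-I$. Let $n$ be an integer to be chosen in terms of $s$. Let $\xi_1,\dots,\xi_n$ be independent noise vectors for $P_t$. For fixed $x$, the variables $Y_a=g(x\xi_a)-P_tg(x)$ are i.i.d.\ and centered. Let $u_t(x)$ and $U_t(x)$ be the corresponding quantities $G_1$ and $G_n$ at $z=g(x)$. By Lemma~\ref{lem:walk},
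\begin{equation}\label{eq:uU}
 0\le u_t\le20n^{-1/2}U_t.
\end{equation}
We claim that
\begin{equation}\label{eq:close}
 \norm{u_t-Q_tF}_{L^2}\le\norm{Q_tg}_{L^2},\qquad \norm{U_t-Q_{nt}F}_{L^2}\le n^2\norm{Q_tg}_{L^2}.
\end{equation}
The first bound holds because $g(x)+Y_1=g(x\xi_1)-Q_tg(x)$ and $\sigma$ is $1$-Lipschitz. For the second, put $D_ag(x)=g(x\xi_a)-g(x)$. Telescoping twice gives
\[
 g(x\xi_1\cdots\xi_n)-\Big(g(x)+\sum_aY_a\Big)=nQ_tg(x)+\sum_{b<a}(D_bD_ag)(x\xi_1\cdots\xi_{b-1}).
\]
For uniform $x$, the point $x\xi_1\cdots\xi_{b-1}$ is uniform and independent of $(\xi_a,\xi_b)$. By Parseval's identity, each term of the last sum has second moment
\[
 \sum_S\hat g(S)^2\big(\E(\chi_S(\xi_1)-1)^2\big)^2=4\sum_S\hat g(S)^2(1-e^{-t|S|})^2=4\norm{Q_tg}_{L^2}^2.
\]
Since $\E_\xi F(x\xi_1\cdots\xi_n)=P_{nt}F(x)$ and $n+2\binom n2=n^2$, this proves \eqref{eq:close}.

Now regard these objects as functions of $(x,t)$. In the rest of the proof, unlabeled norms and inner products are those of $L^2(\cube^d\times(0,\infty))$ with the measure $t^{-1-s}\,dt$ on the second factor. Put $X=\norm{Q_tF}$ and $X_0=\norm{Q_tg}$. The substitution $t\mapsto t/|S|$ at each Fourier level gives
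\[
 X^2=c_s\norm F_{H^s}^2,\qquad X_0^2=c_s\norm g_{H^s}^2,\qquad \norm{Q_{nt}F}=n^{s/2}X\le nX,
\]
where $c_s=\int_0^\infty(1-e^{-t})^2t^{-1-s}\,dt<\infty$. The same substitution gives
\[
 \ip{Q_tF}{Q_{nt}F}\le\norm F_{H^s}^2\int_0^\infty t^{-s}\min(1,nt)\,dt=C'_s\,n^{s-1}X^2,
\]
where the integral converges because $1<s<2$.

If $X\le2X_0$, we are done. Otherwise \eqref{eq:close} gives $X/2\le\norm{u_t}\le3X/2$. Using \eqref{eq:uU} and then \eqref{eq:close},
\[
 \frac{X^2}4\le\frac{20}{\sqrt n}\ip{u_t}{U_t}
 \le\frac{20}{\sqrt n}\Big(C'_sn^{s-1}X^2+nXX_0+\tfrac32n^2XX_0\Big)
 \le20C'_sn^{s-3/2}X^2+60n^2XX_0 .
\]
As $s<3/2$, we can choose $n$ with $20C'_sn^{s-3/2}\le1/8$. Then $X\le480n^2X_0$.
\end{proof}

\subsection{Approximating the network}

\begin{proof}[Proof of Lemma~\ref{lem:approx}]
All weight matrices have norm at most one. Define $F_0(x)=x$ and
\[
 h_l=W^{(l)}F_{l-1}+b^{(l)},\qquad F_l=P_t\,\sigma(h_l),\qquad \tilde f=W^{(L+1)}F_L+b^{(L+1)}.
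\]
We have $\norm{F_0}_{H^s}=\sqrt d$. The affine maps and $P_t$ do not increase the $H^s$-norm, and Lemma~\ref{lem:sobolev} applies to each neuron. Hence all $h_l$ and $\sigma(h_l)$ have $H^s$-norm at most $B:=C_s^L\sqrt d$, where $C_s\ge1$.

For $r\ge0$ we have $1-e^{-r}\le r^{s/2}$ and $re^{-r}\le r^{s/2}$. Therefore
\begin{equation}\label{eq:mult}
 \norm{F_l-\sigma(h_l)}_{L^2}\le Bt^{s/2},\qquad \norm{\cN F_l}_{L^2}\le Bt^{s/2-1}.
\end{equation}
The second bound also holds for $l=0$, since $\cN F_0=x$ and $t\le1$. Each layer is $1$-Lipschitz, so the first bound and induction give $\norm{f-\tilde f}_{L^2}\le LBt^{s/2}$.

For the gradient, put $M_l(x)=\max_{\norm v_\infty\le1}\norm{\sum_jv_j\partial_jF_l(x)}$, so that $M_0=\sqrt d$. Fix $l\ge1$ and write $h=h_l$. Let $D(x)$ be the diagonal $0/1$ matrix that marks the positive entries of $h(x)$. Define the vector $e_j(x)$ by
\[
 \sigma(h(x^{\oplus j}))-\sigma(h(x))=D(x)\big(h(x^{\oplus j})-h(x)\big)+2e_j(x).
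\]
Its entries are nonnegative because $\sigma$ is convex. The definition can be rewritten as
\begin{equation}\label{eq:chain}
 \partial_j\sigma(h)=D\,\partial_jh-x_je_j .
\end{equation}
Multiplying by $x_j$ and summing over $j$ gives $e:=\sum_je_j=D\cN h-\cN\sigma(h)$. Hence $P_te=P_t(DW^{(l)}\cN F_{l-1})-\cN F_l$, and \eqref{eq:mult} yields $\norm{P_te}_{L^2}\le2Bt^{s/2-1}$.

For each fixed $v$ with $\norm v_\infty\le1$, \eqref{eq:chain} gives
\[
 \sum_jv_j\partial_jF_l=e^{-t}P_t\Big(DW^{(l)}\sum_jv_j\partial_jF_{l-1}\Big)-e^{-t}P_t\Big(\sum_jv_jx_je_j\Big).
\]
At every point $x$, the first term has Euclidean norm at most $P_tM_{l-1}(x)$. The second is bounded entrywise in absolute value by $P_te(x)$. Neither bound depends on $v$, so
\[
 M_l(x)\le P_tM_{l-1}(x)+\norm{P_te(x)}.
\]
By induction, $\norm{M_L}_{L^2}\le(2L+1)Bt^{s/2-1}$. Finally, $\sum_j|\partial_j\tilde f|\le M_L$. Enlarging $C_s$ absorbs the factors $L$ and $2L+1$.
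\end{proof}

\subsection{Proofs of the main lower bound theorems}

By homogeneity we may assume that $f$ is normalized and $\Lambda(f)=1$.

\begin{proof}[Proof of Theorem~\ref{thm:corr}]
Assume $\eps<1/4$. Apply Lemma~\ref{lem:approx} with $s=3/2-2\eps$ and $t=(kd)^{-1/2}$. A block sum satisfies $\cN\psi=k\psi$ and $|\partial_j\psi|=\sqrt{k/d}$. Hence
\[
 |\E\tilde f\psi|=\frac1k\Big|\sum_j\E\,\partial_j\tilde f\,\partial_j\psi\Big|\le t\;\E\sum_j|\partial_j\tilde f|.
\]
It follows that $|\E f\psi|\le2C_s^L\sqrt d\,(kd)^{-s/4}\le2C_s^L\,d^{1/8+\eps}k^{-3/8}$, where we used $k\le d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conc}]
Fixing all but $n$ input bits gives a normalized network $f'$ of depth $L$ on $\cube^n$. Apply Theorem~\ref{thm:corr} to $f'$ with $k=1$, with $\eps/2$ in place of $\eps$, and with the signs of the coefficients $\hat{f'}(\{j\})$. This gives
\[
 \min_j|\hat{f'}(\{j\})|\le\frac1n\sum_j|\hat{f'}(\{j\})|\le C_\eps^L\,n^{-3/8+\eps/2}=:a_n .
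\]
Reveal the input one bit at a time, always choosing an index $j$ that attains this minimum for the current restriction $f'$. The unrevealed bits remain uniform. Revealing $x_j$ changes the conditional mean of $f$ by $\hat{f'}(\{j\})x_j$. So $f-\E f$ is a sum of martingale differences bounded by $a_d,\dots,a_1$. Since $\sum_{n\le d}a_n^2\le4C_\eps^{2L}d^{1/4+\eps}$, Azuma's inequality finishes the proof.
\end{proof}

\section{Upper bound proofs}\label{app:ub}

\subsection{Building blocks}

\begin{fact}\label{fact:calc}
Under composition, depths add and $\Lambda$ is submultiplicative. Networks $f_1,\dots,f_n$ of equal depth can be run in parallel with norm $\max_i\Lambda(f_i)$ if their inputs are disjoint. In general they can be run in parallel with norm at most $(\sum_i\Lambda(f_i)^2)^{1/2}$.
\end{fact}

\begin{proof}
For composition, merge the two adjacent affine maps. For parallel networks, move the whole norm of each $f_i$ into its first matrix. Stack the first matrices, and use block-diagonal matrices afterwards.
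\end{proof}

Let $\tau(z)=\max(1-|z|,0)=\sigma(z+1)-2\sigma(z)+\sigma(z-1)$. For even $k$, let $p_k=2^{-k}\binom k{k/2}$, and recall that $p_k\ge(2k)^{-1/2}$.

\begin{lemma}\label{lem:hat}
Let $w\in\R^d$ be a random vector with $\E\,ww^\top\preceq\lambda I$ and $\norm w^2\le K\lambda$. Let $b\in\R$ and $\eta\in(0,1)$. There is a network $f$ of depth $2$ and width $\poly(d,K,1/\eta)$ with $\Lambda(f)\le18\sqrt\lambda$ and
\[
 \Big|f(x)-\big(\E_w\,\tau(\ip wx+b)^2\big)^{1/2}\Big|\le\eta\qquad\text{for all }x\in\cube^d.
\]
\end{lemma}

\begin{proof}
Draw $M=\poly(d,K,1/\eta)$ independent copies $w_i$ of $w$, and put
\[
 F(x)=M^{-1/2}\big(\tau(\ip{w_i}x+b)\big)_{i\in[M]}.
\]
Apply Hoeffding's inequality to each entry of $M^{-1}\sum_iw_iw_i^\top$ with tolerance $\lambda/d$. Apply it also to $\norm{F(x)}^2$, for each of the $2^d$ inputs, with tolerance $\eta^2/4$. A union bound gives a draw for which $M^{-1}\sum_iw_iw_i^\top\preceq2\lambda I$ and every $\norm{F(x)}$ is within $\eta/2$ of the desired value. The map $F$ is a depth-$1$ network whose two matrices have norms at most $\sqrt{6\lambda}$ and $\sqrt6$. Also $\norm{F(x)}\le1$.

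Next, let $G\in\R^{N\times M}$ have independent standard Gaussian entries, and put $\nu(y)=\frac{\sqrt{2\pi}}N\sum_a\sigma((Gy)_a)$. For $\norm y\le1$, the variable $\nu(y)$ has mean $\norm y$ and is subgaussian with variance proxy $2\pi/N$. Take $N\ge C(M+d/\eta^2)$. With positive probability, $\norm G_{\mathrm{OP}}\le1.1\sqrt N$ and $|\nu(F(x))-\norm{F(x)}|\le\eta/2$ for all $x\in\cube^d$. Then $\Lambda(\nu)\le3$, and $f=\nu\circ F$ has the required properties.
\end{proof}

\subsection{The amplifier}

\begin{proof}[Proof of Lemma~\ref{lem:amp}]
We have $\sqrt d\ge\norm u_1\ge1/\norm u_\infty\ge\sqrt d/\mu\ge4R$. Hence the even integer $k=2\lfloor\norm u_1/(4R)\rfloor$ satisfies $\norm u_1/(4R)\le k\le\norm u_1/(2R)$.

Sample indices $j_1,\dots,j_k$ independently, taking $j$ with probability $|u_j|/\norm u_1$. Writing $\mathbf e_j$ for the standard basis vectors, put
\[
 \zeta=\sum_{a=1}^k\sign(u_{j_a})\,\mathbf e_{j_a},\qquad w=\zeta-\E\zeta=\zeta-\frac{k\,u}{\norm u_1}.
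\]
Each summand of $\zeta$ has second moment matrix $\mathrm{diag}(|u_j|)/\norm u_1$. Therefore $\E\,ww^\top\preceq\lambda I$ with $\lambda:=k\norm u_\infty/\norm u_1\ge k/d$. Also $\norm w^2\le4k^2\le4kd\lambda$.

Let $f_\pm$ be the networks from Lemma~\ref{lem:hat} with $b=\pm1/2$ and $\eta=1/(4d)$. Define
\[
 A_u=\alpha\,(f_+-f_-),\qquad \alpha=\frac{\norm u_1}{2k\sqrt{p_k}}\le\norm u_1k^{-3/4}\le\sqrt d.
\]
Then $|A_u|\le2\sqrt d$ on the hypercube. By Fact~\ref{fact:calc},
\[
 \Lambda(A_u)\le36\,\alpha\sqrt\lambda\le36\,(\norm u_1\norm u_\infty)^{1/2}k^{-1/4}\le CR^{1/4}\norm u_1^{1/4}\norm u_\infty^{1/2}\le CR^{1/4}\mu^{1/2}d^{-1/8}.
\]

Now fix $x\in\cube^d$ with $|\ip ux|\le R$. Put $m=\ip ux/\norm u_1$, so that $|km|\le1/2$. The variable $\ip\zeta x$ is a sum of $k$ i.i.d.\ signs with mean $m$. It is an even integer, and it vanishes with probability $p_k(1-m^2)^{k/2}$. Since $\ip wx=\ip\zeta x-km$,
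\[
 \tau\big(\ip wx\pm\tfrac12\big)=\big(\tfrac12\pm km\big)\,\mathbf 1\{\ip\zeta x=0\}.
\]
Hence $A_u(x)$ is within $2\alpha\eta\le1/(2\sqrt d)$ of
\[
 \alpha\cdot2km\,\sqrt{p_k}\,(1-m^2)^{k/4}=\ip ux\,(1-m^2)^{k/4}.
\]
Finally, $0\le1-(1-m^2)^{k/4}\le km^2/2\le|m|/4\le R\mu/(4\sqrt d)$. The error bound follows because $R,\mu\ge1$.
\end{proof}

\subsection{Proofs of the main upper bound results}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
(a) Take $u=\mathbf 1/\sqrt d$ and $R=2$. By the central limit theorem and Lemma~\ref{lem:amp}, each of the events $A_u\ge1/2$ and $A_u\le-1/2$ has probability at least $1/10$ for large $d$. So $A_u/\Lambda(A_u)$ has variance at least $c\,d^{1/4}$. For bounded $d$, any nonconstant normalized network suffices.

(b) We first show that every $\mu$-flat $u$ admits a network $A'_u$ of depth $2$ and polynomial width with
\begin{equation}\label{eq:ampL2}
 \Lambda(A'_u)\le C\mu^{1/2}\Big(\frac{\log d}d\Big)^{1/8},\qquad\norm{A'_u-\ip u\cdot}_{L^2}\le C\mu\,\frac{\log d}{\sqrt d}.
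\end{equation}
Let $R=3\sqrt{\log d}$. If $R>\sqrt d/(4\mu)$, the zero network satisfies \eqref{eq:ampL2}. Otherwise take $A'_u=A_u$. The event $|\ip ux|>R$ has probability at most $2d^{-9/2}$, and the error on it is at most $3\sqrt d$. Thus \eqref{eq:ampL2} follows from Lemma~\ref{lem:amp}.

Now let $u_1,\dots,u_n$ be the rows of $U$, and put $f=g\circ(A'_{u_1},\dots,A'_{u_n})$. The norm bound follows from Fact~\ref{fact:calc}. The error bound follows because $g$ is $\Lambda(g)$-Lipschitz.

(c) Put $n=d/k$ and consider one block $B$. Let $w$ be uniform among the vectors in $\cube^B$ whose entries have product $1$. Its entries are pairwise independent uniform signs, so $\E\,ww^\top=I$. The entrywise product $wx_B$ is uniform among the sign vectors with product $\chi_B(x)$. Its sum $\ip w{x_B}$ is even, and vanishes exactly when $k/2$ of its entries are negative. Since $k/2$ is even,
\[
 \E_w\,\tau(\ip w{x_B})^2=2p_k\,\mathbf 1\{\chi_B(x)=1\}.
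\]
Lemma~\ref{lem:hat} and an affine change of the output give a depth-$2$ network of norm at most $Ck^{1/4}$ that computes $\chi_B$ to within $1/n$ on the whole hypercube.

The blocks are disjoint, so running these $n$ networks in parallel does not increase the norm. The exact vector $(\chi_B(x))_B$ is uniform on $\cube^n$, and $\psi$ is a $1$-flat linear function of it. Compose with the network from \eqref{eq:ampL2} in dimension $n$. The resulting norm is at most
\[
 Ck^{1/4}\Big(\frac{\log n}n\Big)^{1/8}\le Ck^{3/8}\Big(\frac{\log d}d\Big)^{1/8}.
\]
The outer network is $O(1)$-Lipschitz and its input is within $n^{-1/2}$ of the exact vector. So the total error is at most $C\log n/\sqrt n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
We first represent $h$ with depth $2$ and norm $O(n^{3/2})$. Each parity $\chi_S(z)$ is a combination of $O(n)$ ReLUs of $\sum_{i\in S}z_i$ with bounded coefficients, which is a depth-$1$ network of norm $O(n^{3/2})$. By Fact~\ref{fact:calc}, the map $\Phi(z)=2^{-n/2}(\chi_S(z))_{S\subset[n]}$ obeys the same bound.

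The vectors $\Phi(z)$, $z\in\cube^n$, are orthonormal. Let $\Pi$ be the orthogonal projection onto the span of those with $h(z)=1$. Then $h(z)=2^{-n/2}\norm{\Pi\Phi(z)}_1$. Computing this from $\Phi(z)$ takes one more layer and multiplies the norm by at most $2$.

Let $g:\R^n\to[0,1]$ multiply each input by $n^2$, clip it to $[-1,1]$, apply this network, and clip the result to $[0,1]$. Then $g$ has depth $4$ and $\Lambda(g)=O(n^{7/2})$. Let the rows of $U$ be the indicators of the $n$ blocks, scaled to unit length. They are $\sqrt{2n}$-flat. We have $g(Ux)=h(z(x))$ unless some $|(Ux)_i|<n^{-2}$, an event of probability $O(n^{-1}+n^{3/2}d^{-1/2})=o(1)$.

Theorem~\ref{thm:ub}(b) now gives a $[0,1]$-valued network of depth $6$ with norm $O(n^{17/4}(\log d/d)^{1/8})=o(1)$. Its distance from $g(U\,\cdot)$ is $O(n^{9/2}\log d/\sqrt d)=o(1)$. This proves the first claim.

By the Gilbert--Varshamov bound, there are at least $2^{2^n/8}$ functions $h$ that pairwise disagree on at least a quarter of their inputs. Since $z(x)$ is uniform, the corresponding networks are at pairwise $L^2$-distance at least $1/2-o(1)$. Choose the target uniformly among them. Once its random bits and the $N$ sampled inputs are fixed, a learner has at most $2^N$ possible outputs. Each output is within $1/5$ of at most one target. So the success probability is at most $2^{N-2^n/8}$.
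\end{proof}

\end{document}
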